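# Regular Constraint Shifting for General Nonconvex Programming: One Continuous Rule Suffices Exactly up to Dimension Three

Claude

*Autonomous unpublished manuscript*

Constraint-shifting homotopy methods deform a convex feasible set into the given one. Their convergence proofs need the shift to be regular: the Mangasarian–Fromovitz condition must hold throughout. We determine when a regular shift can be chosen continuously in the constraints. We consider $m\ge1$ inequalities and $l<n$ equalities of class $C^1$ on a cube in $R^n$, with feasible sets in the interior of the cube, and put $d=n-l$. If $d\le3$, a regular system has a regular shift exactly when its feasible set is contractible, and one continuous, nonexplicit rule serves all such systems. For $C^3$ objectives this gives a globally convergent homotopy without a cone condition. If $d\ge4$, no finite number of continuous rules serves all systems that have a regular shift. For polynomial constraints of degree at most $D\ge2$ and fixed $n$, the number of rules needed then has the exact order $mD^n$. For all sufficiently large $d$, the lower bound persists when the feasible set may first be multiplied by a ball of any dimension.

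## 1. Introduction

Write $Q=[-1,1]^n$, and let $B^d$ be the closed unit ball of $R^d$. We study the program

$$
\min_{x\in Q} f(x)\quad\text{s.t.}\quad g_i(x)\le0\ (i=1,\dots,m),\qquad h_j(x)=0\ (j=1,\dots,l),\tag{1}
$$

where $m\ge1$, $l\ge0$, and $d=n-l\ge1$. The cube is only a domain for the functions, and feasible sets will stay in its interior.

Probability-one homotopies were developed by Chow, Mallet-Paret, and Yorke [1]. In 1998, Feng, Lin, and Yu [2] used a combined homotopy to reach a K-K-T point of a nonconvex program under the normal cone condition. In 2001, Yu, Feng, and Zhang [3] merged the inequalities into one aggregate function. In 2006, Yu and Shang [4] let the constraints move with the homotopy parameter, which permits infeasible starting points. See also [5] for equality constraints and [6] for deformations of convex programs. The price of moving the constraints is that someone must supply a shift along which a constraint qualification holds.

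In 2020, Zhu and Liou [7] proposed a single formula for this shift. Their homotopy uses the constraint $\theta[\mu\phi(x)+(1-\mu)g(x,\mu\theta)]\le0$, where $\phi$ is convex and $g(x,\cdot)$ is the aggregate function. Decreasing $\theta$ does not shorten this deformation, so their regularity lemmas are needed along all of it, and there they can fail. For $\phi=|x|^2-1$ and the planar annulus given by $g=(|x|^2-1)(|x|^2-4)$, the shifted function and its gradient both vanish at the origin when $\mu=4/5$.

The annulus has no regular shift at all. The question left by [7] is whether some formula produces a regular shift *whenever one exists*. We ask of a formula only that it be continuous in the data, and obtain the following answer.

* For $d\le3$, there is one continuous rule, and it applies to every regular system with contractible feasible set (Theorem 1).
* For $d\ge4$, polynomial systems of degree at most $D\ge2$ require $\Theta(mD^n)$ continuous rules, with constants depending on $n$ (Theorem 2). This is the order of the number of coefficients.
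* For large $d$, multiplying the feasible set by a ball in extra variables does not lower this order (Theorem 3).

Counting continuous branches by means of cup products is Smale's idea [8]. The stability of feasible sets under the Mangasarian–Fromovitz condition is due to Guddat, Jongen, and Rückmann [9]. Nabutovsky [10] found a different obstruction in high dimensions: the complexity of rounding a single algebraic sphere has no computable bound.

Our topological inputs are theorems on diffeomorphisms of balls [11–16]. For one smooth inequality and no equalities, the bare existence of one rule amounts to the contractibility of the space of embedded balls, which those works decide. What is added here is the criterion for general constraint systems and the count of rules, sharp in both $m$ and $D$. Packing about $D^n$ copies of a local pattern into one polynomial is a familiar device [17]. We pack independently varying families, and distribute them over $m$ constraints.

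Section 2 attaches a bundle to each family of systems and lists the topological results. Section 3 proves the three theorems. Section 4 gives the resulting homotopy method.

## 2. Preliminaries

A *system* is an element $p=(g,h)$ of the Banach space $C^1(Q,R^{m+l})$. Its feasible set is $\Omega(p)$. The system is *regular* if it satisfies two conditions.

(A1) $\Omega(p)$ lies in the interior of $Q$.

(A2) At every $x\in\Omega(p)$,

$$
\nabla g(x)y+\nabla h(x)z=0,\quad y\ge0,\quad y_ig_i(x)=0\ \text{ for all }i\quad\Longrightarrow\quad y=0,\ z=0.
$$

Let $\mathcal R$ be the set of regular systems. A system is *convex* if the $g_i$ are convex, $h$ is affine, and $\Omega(p)\ne\emptyset$. A *regular shift* of $p$ is a continuous path $p_\mu\in\mathcal R$, $0\le\mu\le1$, with $p_0=p$ and $p_1$ convex. Let $\mathcal S$ be the set of systems that have a regular shift. Let $\mathcal S_D\subset\mathcal S$ consist of those whose functions are polynomials of degree at most $D$.

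A *rule* on $A\subset\mathcal S$ is a continuous map $A\times[0,1]\to\mathcal R$ that assigns to each $p\in A$ a regular shift of $p$. The convex end may depend on $p$. For $\mathcal F\subset\mathcal S$, define

$$
N(\mathcal F)=\text{the least number of subsets, each carrying a rule, that cover }\mathcal F.\tag{2}
$$

The subsets are arbitrary. Thus any procedure that finds regular shifts on $\mathcal F$ by continuous operations and tests has at least $N(\mathcal F)$ leaves in its decision tree.

**Lemma 1** (compare [9]). *The set $\mathcal R$ is open, and the homotopy type of $\Omega(p)$ is locally constant on it.*

*Proof.* Feasible points on $\partial Q$ and normalized multipliers violating (A2) both pass to limits. This proves openness.

Fix $p^0=(g^0,h^0)\in\mathcal R$. By (A2) and a partition of unity, there is a continuous field $V$ near $\Omega(p^0)$ with $(\nabla h^0)^TV=0$, and with $\nabla g_i^0\cdot V<0$ wherever $g_i^0$ is near zero. For $p$ near $p^0$ and $x$ near $\Omega(p^0)$, the implicit function theorem gives a $C^1$ curve

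$$
x+tV(x)+\nabla h^0(x)z(t),\qquad 0\le t\le t_0,
$$

in $\{h=0\}$, with $z$ and $z'$ small. Along it, $\max_i g_i$ decreases at a uniform rate while it is near zero. Let $r_p(x)$ be the first feasible point of the curve.

Then $r_p$ retracts a fixed neighborhood of $\Omega(p^0)$ onto $\Omega(p)$, and it is jointly continuous in $(p,x)$. Moving $p$ along the segment to $p^0$ shows that $r_p$ and $r_{p^0}$ restrict to inverse homotopy equivalences. □

We use two operations that preserve convexity of $g$ and affinity of $h$. Fix a smooth probability density $\kappa$ supported in the interior of $Q$, and put

$$
J_\nu p(x)=\int_Q p((1-\nu)x+\nu y)\,\kappa(y)\,dy .
$$

This is jointly continuous in $(\nu,p)$, with $J_0p=p$. For $\nu>0$ it is smooth in $(x,\nu)$ and continuous into $C^\infty$. Next, let $A_\lambda p$ be obtained by replacing every $g_i$ with the aggregate function

$$
g(x,\lambda)=\lambda\ln\sum_{j=1}^m e^{g_j(x)/\lambda},\qquad \max_jg_j\le g(\cdot,\lambda)\le\max_jg_j+\lambda\ln m.\tag{3}
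$$

**Lemma 2** (compare [3]). *There is a continuous $\theta:\mathcal R\to(0,1)$ such that the segment from $J_\nu p$ to $A_\lambda J_\nu p$ lies in $\mathcal R$ whenever $0\le\nu\le\theta(p)$ and $0<\lambda\le\theta(p)$.*

*Proof.* By a partition of unity, it suffices to find a threshold that works near a given $p$. If there is none, there are $p^k\to p$, $\lambda_k\to0$, and irregular systems $(1-\tau_k)p^k+\tau_kA_{\lambda_k}p^k$.

By (3), their feasible points accumulate only in $\Omega(p)$. So for large $k$ it is (A2) that fails, at points $x^k$ which we may assume tend to $x\in\Omega(p)$. If constraint $i$ is active at $x^k$, then $\max_jg_j^k(x^k)\to0$, and $i$ attains this maximum unless $\tau_k=1$. Its gradient is therefore a convex combination of the $\nabla g_j^k(x^k)$ in which every $j$ with $g_j(x)<0$ has weight tending to zero. Normalize the violating multipliers by $\sum y_i+|z|=1$. Their limit contradicts (A2) at $x$. □

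Call a system *simple* if it is smooth and its inequality functions coincide. We then write it as $(g,h)$ with $g$ scalar. The feasible set of a regular simple system is a compact smooth $d$-manifold with boundary $\{g=0,h=0\}$.

**Lemma 3.** *Let $p^0$ be regular and simple. For simple $p$ near $p^0$, there are diffeomorphisms $\Phi_p$ of $Q$ with $\Phi_p(\Omega(p^0))=\Omega(p)$, continuous in $p$ for the $C^\infty$ topologies.*

*Proof.* Let $(g_\tau,h_\tau)$ be the segment from $p^0$ to $p$. Solve $\nabla h_\tau^TX=h^0-h$ near $\Omega(p^0)$, together with $\nabla g_\tau\cdot X=g^0-g$ near its boundary. These equations have full rank. Glue their least-norm solutions by fixed cutoffs supported in the interior of $Q$. The flow of $X$ preserves $h_\tau$ near the feasible set and $g_\tau$ near its boundary. Take its time-one map. □

Define

$$
M(p)=\Omega\big(A_{\theta(p)}J_{\theta(p)}\,p\big).\tag{4}
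$$

By Lemmas 1 and 2, $M(p)$ is homotopy equivalent to $\Omega(p)$. If $t\mapsto p_t\in\mathcal R$ is continuous on a metric space, Lemma 3 makes the manifolds $M(p_t)$ a bundle whose structure group consists of diffeomorphisms. Homotopic families give isomorphic bundles.

If the family is continuous in $C^\infty$, we may let $\nu$ decrease to zero, so $J$ can be omitted from (4). If it is also simple, we may let $\lambda$ decrease to zero as well, and the bundle is that of the sets $\Omega(p_t)$.

A bundle of $d$-balls is *linear* if its structure group reduces to $O(d)$. Equivalently, its fibers have local parametrizations by $B^d$, continuous in $C^\infty$, that differ on overlaps by orthogonal maps.

For $d\ge2$, let $G\subset\mathrm{Diff}(B^d)$ be the group fixing pointwise a small half-ball centered on the boundary. It is a model of the pseudoisotopy group of $B^{d-1}$. Write $BG$ for its classifying space. The following facts are standard; the first two follow from isotopy extension and shrinking.

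(G1) The map $O(d)\to\mathrm{Diff}(B^d)/G$ is a weak homotopy equivalence.

(G2) The diffeomorphisms supported in another small half-ball form a subgroup whose inclusion in $G$ is a weak homotopy equivalence.

(G3) Placing supports side by side makes $BG$ a connected, homotopy associative H-space. Hence $\pi_k(BG)\otimes\mathbb Q\to H_k(BG;\mathbb Q)$ is injective [18, Appendix].

We also need three deep results.

**Lemma 4** (see [11, 12]). *For $d\le3$, the inclusion $O(d)\to\mathrm{Diff}(B^d)$ is a homotopy equivalence.*

**Lemma 5** (see [13, 14]). *Put $k=2$ if $d=4$, and $k=2(d-4)$ if $d\ge5$. Then $\pi_k(BG)\otimes\mathbb Q\ne0$.*

For $d\ge5$, this is the theorem of Botvinnik and Watanabe [14] for $B^{d-1}$ and trivalent graphs with four vertices. For $d=4$, Watanabe [13] proves $\pi_2(B\mathrm{Diff}_\partial(B^4))\otimes\mathbb Q\ne0$, where $\partial$ means that the boundary is fixed. The fibration $\mathrm{Diff}_\partial(B^4)\to G\to\mathrm{Diff}_\partial(B^3)$ has contractible base by [12]. It will matter that $k$ is even.

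**Lemma 6** (see [15, 16]). *Oriented smooth ball bundles have a real characteristic class of degree four, the higher torsion. It vanishes on linear bundles, and it is unchanged when the fibers are multiplied by a fixed ball and corners are rounded. There is a $d_0$ such that, for every $d\ge d_0$, it is nonzero on some $B^d$-bundle over $S^4$ (Hatcher's example).*

## 3. Main Results

**Lemma 7.** *Let $t\mapsto p_t\in\mathcal R$ be continuous on a metric space. Regular shifts of the $p_t$ can be chosen continuously in $t$ if and only if the $M(p_t)$ form a linear bundle of $d$-balls. In that case, each shift can be taken smooth in $(x,\mu)$ for $\mu>0$.*

*Proof.* Suppose that the shifts exist. By homotopy invariance we may assume that each $p_t$ is convex. Then the simple system $(g,h)$ defining $M(p_t)$ is convex too.

Let $c$ be the barycenter of $M(p_t)$, and let $\sqrt\varepsilon$ be half its distance to $\partial Q$. Along the segment from $g$ to $|x-c|^2-\varepsilon$, the systems are convex and have the Slater point $c$. Their feasible sets lie in the union of the two end sets. So they are regular, and the bundle is isomorphic to one of round balls in the planes $\{h=0\}$. That bundle is linear.

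Conversely, suppose that the bundle is linear. We construct the shift in four stages.

(i) Increase $\nu$ from $0$ to $\theta(p_t)$ in $J_\nu p_t$, and then follow the segment of Lemma 2. We reach a simple system $(g,h)$ with feasible set $M=M(p_t)$.

(ii) Let $e_t:B^d\to M$ be the local parametrizations of the linear structure. The point $c=e_t(0)$ and the function $q=|e_t^{-1}|^2$ do not depend on the local choice. Extend $q$ smoothly to $Q$, continuously in $t$. Locally in $t$, this is done by Lemma 3 and a continuous linear extension operator [19]; a partition of unity glues the extensions.

Fix a smooth function $\beta$ that vanishes on $(-\infty,0]$ and is positive and increasing elsewhere. Put

$$
\psi=q-1+C\beta(g).
$$

The function $q-1$ vanishes on $\partial M$ and has positive outward derivative there. It is therefore positive on $\{h=0,\ 0<g<\delta\}$ for some $\delta>0$. For all large $C$, the function $\psi$ is also positive where $g\ge\delta$. These bounds are locally uniform in $t$, so $C$ can be chosen continuously.

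Now $g$ and $\psi$ have the same sign on $\{h=0\}$, and both have positive outward derivative on $\partial M$. Hence the segment from $g$ to $\psi$ is regular.

(iii) Increase $\psi$ by constants to $\psi+1-\varepsilon$, where $0<\varepsilon<1$. The feasible sets are the sublevel sets of $q$ in $M$, and the systems are regular.

Then follow the segment to $|x-c|^2-\varepsilon$. On $\{h=0\}$, each convex combination of $\psi+1$ and $|x-c|^2$ is positive except at $c$, where it has a nondegenerate minimum. For small $\varepsilon$, its $\varepsilon$-sublevel set therefore lies in a neighborhood of $c$ that contains no other critical point. This segment is regular.

(iv) Follow the segment $h_\tau$ from $h$ to $\nabla h(c)^T(x-c)$. On the ball $|x-c|^2\le\varepsilon$, the matrix $\nabla h_\tau$ is close to $\nabla h(c)$. At a feasible point of the bounding sphere, $(x-c)/|x-c|$ is close to $\ker\nabla h(c)^T$. Thus (A2) holds for small $\varepsilon$. The final system is convex.

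The restrictions on $\varepsilon$ are locally uniform in $t$, so $\varepsilon$ can be chosen continuously. A reparametrization that is flat at the junctions gives the asserted smoothness. □

**Theorem 1.** *(a) A regular system $p$ has a regular shift if and only if $M(p)$ is diffeomorphic to $B^d$.*

*(b) If $d\le3$, then $\mathcal S$ consists of the regular systems with contractible feasible set, and $N(\mathcal S)=1$.*

*Proof.* Part (a) is Lemma 7 over a point.

A compact contractible smooth manifold of dimension at most three is diffeomorphic to a ball. In dimension three this uses the Poincaré conjecture, proved by Perelman (see [20]). This identifies $\mathcal S$. By Lemma 4, every $\mathrm{Diff}(B^d)$-bundle over a metric space reduces to $O(d)$. Apply Lemma 7 to the family of all systems in $\mathcal S$. □

For the lower bound, we first pass from arbitrary subsets to open ones.

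**Lemma 8.** *Let $t\mapsto p_t\in\mathcal R$ be continuous on a metric space $T$. If regular shifts can be chosen continuously over $A\subset T$, then they can be chosen continuously over an open set containing $A$.*

*Proof.* Let $R(a,\mu)$ be the given shifts. For each $a\in A$, choose $\varepsilon_a$ so that the $\varepsilon_a$-neighborhood of the path $R(a,\cdot)$ lies in $\mathcal R$. Choose $\delta_a$ so that

$$
\sup_\mu\|R(a',\mu)-R(a,\mu)\|<\varepsilon_a,\qquad \|p_t-p_a\|<\varepsilon_a
$$

for all $a'\in A$ and $t\in T$ within $2\delta_a$ of $a$.

On the union of the open balls of radii $\delta_a$, take a subordinate locally finite partition of unity $\rho_j$, with centers $a_j$. Put $R'(t,\mu)=\sum_j\rho_j(t)R(a_j,\mu)$. Among the centers that occur at $t$, let $a$ have the largest radius. All the others are within $2\delta_a$ of it. So $R'(t,\cdot)$ is regular, as is the segment from $p_t$ to $R'(t,0)$. The end $R'(t,1)$ is convex, its feasible set being nonempty by Lemma 1. □

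The next lemma gives an obstruction whose size is proportional to volume, with derivative bounds independent of that volume.

**Lemma 9.** *Let $d\ge4$, and let $k$ be as in Lemma 5. There are $\Lambda,c_1>0$ and $\eta\in(0,1)$, depending only on $d$, with the following property. For every box $\Pi=\prod_{i=1}^d[-L_i,L_i]$ with all $L_i\ge20$, there are an integer $r\ge c_1\operatorname{vol}\Pi$ and a smooth family $\psi_t:R^d\to R$, $t\in T=(S^k)^r$, such that:*

*(i) $\|\psi_t\|_{C^2}\le\Lambda$, and $|\nabla\psi_t|\ge\eta$ wherever $|\psi_t|\le\eta$. Outside the interior of $\Pi$, $\psi_t$ equals a fixed constant that is at least $1$.*

*(ii) The sets $W_t=\{\psi_t\le0\}$ form a bundle of $d$-balls, and $T$ cannot be covered by $r$ open sets over each of which this bundle is linear.*

*Proof. Step 1: one local family.* Let $H=\{u\in R^d:u_d\le0\}$. By Lemma 5 and (G2), an element of infinite order in $\pi_{k-1}(G)=\pi_k(BG)$ is represented by a smooth family $\varphi_s$, $s\in S^{k-1}$, of diffeomorphisms of $H$ supported in $|u|<1/100$.

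Take a nonnegative multiple of the field $-\partial/\partial u_d$, supported in $|u|<1/4$ and of length $1/10$ on $|u|\le1/5$. Its flow $F_\tau$ maps $H$ into $H$ for $\tau\ge0$, and $F_1(H)$ misses the supports of the $\varphi_s$. Choose a smooth $\chi:[0,1]\to[0,1]$ equal to $1$ near $0$ and to $0$ near $1$. Define embeddings

$$
e_z=\varphi_{z/|z|}\circ F_{\chi(|z|)}:H\to R^d,\qquad z\in B^k .
$$

They equal $F_1$ near $z=0$, and their image is $H$ near $\partial B^k$. So the domains $e_z(H)$ form a smooth family over $S^k=B^k/\partial B^k$, with clutching function $\varphi$.

Gluing local defining functions gives a smooth family $\omega_z$ such that $e_z(H)=\{\omega_z\le0\}$, zero is a regular value, and $\omega_z(u)=u_d$ for $|u|\ge1/3$.

*Step 2: a ball with much flat boundary.* Fix three smooth functions on $R$:

* $\beta$ is convex and nonnegative, vanishes exactly on $(-\infty,0]$, and has $\beta(1)=1$.
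* $\gamma$ equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\gamma'>0$ between them.
* $\zeta_0\ge0$ is supported in $(-1,3)$, equals $1+v$ for $|v|\le1/2$, and has $1$ as a regular value.

Put $R_i=\lfloor L_i\rfloor-3$. Let $\zeta(v)=\sum_j\zeta_0(v-4j)$, summed over the integers $j$ with $[4j-1,4j+3]\subset[-R_d,R_d]$. For $\tau\ge0$, consider

$$
\Psi_\tau(u)=\sum_{i=1}^d\beta(|u_i|-R_i)+\gamma(u_1-\tau)\zeta(u_d)-1.\tag{5}
$$

Zero is a regular value. Indeed, the two terms of $\partial_1\Psi_\tau$ never have opposite signs, and those of $\partial_d\Psi_\tau$ are never both nonzero. At a critical zero, all the $\beta$ terms therefore vanish, and $\gamma\zeta=1$, $\gamma'\zeta=0$, $\gamma\zeta'=0$. This forces $\gamma=\zeta=1$ and $\zeta'=0$, a contradiction.

For large $\tau$, $\Psi_\tau$ is convex on $\Pi$. Hence the comb-shaped set $W=\{\Psi_0\le0\}$ is diffeomorphic to $B^d$, by Lemma 3.

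Compose $\Psi_0$ with a fixed smooth nondecreasing function that is the identity below $1$ and constant above $2$. Call the result $\psi$. Let $\xi^1,\dots,\xi^r$ be the integer points $\xi$ with $2\le\xi_1\le R_1-1$, with $|\xi_i|\le R_i-1$ for $1<i<d$, and with $\xi_d=4j$ for an index $j$ occurring in $\zeta$. Then $r\ge c_1\operatorname{vol}\Pi$.

Within distance $1/2$ of $\xi^j$, we have $\psi(u)=u_d-\xi_d^j$. Define $\psi_t$ by replacing $\psi$ there with $\omega_{t_j}(u-\xi^j)$, for every $j$.

Up to translation, only finitely many functions occur as restrictions of $\psi$ to unit lattice cubes, whatever $\Pi$ is. The inserted family is fixed and compact. This proves (i).

*Step 3: the obstruction.* Identify $W$ with $B^d$, and place the half-ball fixed by $G$ away from the points $\xi^j$. The bundle $W_t$ has structure group $G_1\times\dots\times G_r\subset G$, where $G_j$ is supported near $\xi^j$. Let $\alpha:T\to BG$ classify it.

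By (G2) and (G3), each sphere factor of $T$ has nonzero image in $H_k(BG;\mathbb Q)$. Since $\mathbb Q$ is infinite, some class in $H^k(BG;\mathbb Q)$ is nonzero on all $r$ images. Its pullback is $w=\sum_j a_jw_j$, where $w_j$ is the generator from the $j$th sphere and every $a_j\ne0$. As $k$ is even,

$$
w^r=r!\,a_1\cdots a_r\,w_1\cdots w_r\ne0.\tag{6}
$$

Suppose that the bundle is linear over an open set $U$. Its fibers are domains in $R^d$. By polar decomposition, each $O(d)$-orbit of parametrizations contains exactly one whose derivative at $0$ is symmetric positive definite. These choices trivialize the bundle over $U$.

Thus $\alpha|_U$ becomes null-homotopic in $B\mathrm{Diff}(B^d)$. Up to homotopy, it factors through the fiber $\mathrm{Diff}(B^d)/G$, and by (G1) through $\mathrm{Diff}(B^d)$. The composite

$$
\mathrm{Diff}(B^d)\to\mathrm{Diff}(B^d)/G\to BG
$$

is null-homotopic, so $w|_U=0$.

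If $r$ such sets $U_j$ covered $T$, then $w$ would lift to each $H^k(T,U_j;\mathbb Q)$. The product of the lifts would lie in $H^{kr}(T,T;\mathbb Q)=0$, contradicting (6). □

We now represent these families by polynomial inequalities. Each constraint covers a region whose side lengths are proportional to its degrees.

**Lemma 10.** *Given $d,\Lambda,\eta$, there is $\rho>0$ with the following property. Split the coordinates of $R^d$ into blocks, and assign an even integer $K_j\ge2$ to block $j$. Let $\Pi$ be a finite union of boxes, called cells, whose sides in the directions of block $j$ have length $\rho K_j$.*

*To each $\psi$ with $\|\psi\|_{C^2(R^d)}\le\Lambda$ one can assign polynomials $g_a$, one for each cell center $a$. They have degree at most $K_j$ in block $j$ and depend continuously on $\psi$ in the supremum norm. On $\Pi$,*

$$
\big|\max_a g_a-\psi\big|\le\eta/2,\qquad |\nabla g_a-\nabla\psi|\le\eta/2\ \text{ wherever }g_a\text{ attains the maximum}.\tag{7}
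$$

*Proof.* Convolve $\psi$ with a dilate of a fixed real Schwartz kernel of integral one, whose Fourier transform has compact support. For a suitable dilation, depending only on $d,\Lambda,\eta$, the result $\phi$ is within $\eta/4$ of $\psi$ in value and gradient.

Let the spectrum of $\phi$ lie in the ball of radius $\sigma$, and let $|\phi|\le C_0$. Both constants can be chosen independently of $\psi$. By Bernstein's inequality, every derivative of $\phi$ of order $i$ along unit vectors is bounded by $C_0\sigma^i$.

Write $v=u-a$, with blocks $v^j$, and define the polynomials

$$
E_j=\frac{(\sigma|v^j|)^{K_j}}{K_j!},\qquad E=\prod_j(1+E_j)-1 .
$$

Let $T_a\phi$ be the Taylor polynomial at $a$ of degree less than $K_j$ in each block $j$. Then $T_a=\prod_j(I-Z_j)$, where $Z_j$ is the Taylor remainder operator in block $j$. The integral form of the remainder gives

$$
\Big|\prod_{j\in S}Z_j\,\phi\Big|\le C_0\prod_{j\in S}E_j
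$$

for every nonempty set $S$ of blocks. Hence $|T_a\phi-\phi|\le C_0E$ on all of $R^d$. Put $g_a=T_a\phi-2C_0E$. Then

$$
-3C_0E\le g_a-\phi\le-C_0E.\tag{8}
$$

In the rest of the proof, implied constants depend only on $d,\Lambda,\eta$. Since $K!\ge(K/e)^K$, on the cell centered at $a$ we have $E_j\le(e\sqrt d\,\sigma\rho)^{K_j}$. So $E=O(\rho^2)$ there, when $\rho$ is small. By (8), $\max_ag_a-\phi=O(\rho^2)$ on $\Pi$. The upper bound in (8) then gives $E(u-a)=O(\rho^2)$ for *every* $a$ that attains the maximum at $u\in\Pi$.

For such an $a$, we have $E_j\le1$ and

$$
E_j^-:=\frac{(\sigma|v^j|)^{K_j-1}}{(K_j-1)!}=\frac{K_j}{(K_j!)^{1/K_j}}\,E_j^{\,1-1/K_j}\le eE_j^{1/2}=O(\rho).
$$

Differentiating a remainder term multiplies its bound by $\sigma$ and replaces at most one factor $E_j$ by $E_j^-$. Also $|\nabla E_j|=\sigma E_j^-$. Therefore $\nabla g_a-\nabla\phi=O(\rho)$, and a small $\rho$ gives (7). □

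**Theorem 2.** *Let $d=n-l\ge4$. There is $c>0$, depending only on $n$, such that for all $m\ge1$ and $D\ge2$,*

$$
c\,mD^n\ \le\ N(\mathcal S_D)\ \le\ (m+l)\binom{n+D}{n}+1.\tag{9}
$$

*In particular, $N(\mathcal S)=\infty$.*

*Proof. Upper bound.* The set $\mathcal S$ is a union of components of the open set $\mathcal R$. So $\mathcal S_D$ is open in the coefficient space, whose dimension is $(m+l)\binom{n+D}{n}$. Take a locally finite rectilinear triangulation of $\mathcal S_D$.

On each relatively open simplex, move linearly to the barycenter and then follow one fixed shift of the barycenter. This defines a rule on the union of all relatively open simplices of a given dimension, since each of them is open in that union. The upper bound follows.

*Lower bound.* We use the equalities to raise the degree available in one variable. There are two cases.

If $D\ge2(l+2)$, let $b$ be the largest even integer with $(l+2)b\le D$, and take

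$$
h_j=x_{d+j}-x_{d+j-1}^{\,b},\qquad j=1,\dots,l .
$$

Use the blocks $(x_1,\dots,x_{d-1})$ and $(x_d)$, with $K_1=b$ and $K_2=b^{l+1}$. On $\{h=0\}$ we have $x_{d+j}=x_d^{\,b^j}$. Every exponent up to $b^{l+1}$ has the form $\sum_{j=0}^le_jb^j$ with $0\le e_j\le b$. So every polynomial with these block degrees agrees on $\{h=0\}$ with a polynomial in $x_1,\dots,x_n$ of degree at most $(l+2)b$. The replacement can be made linearly.

If $D<2(l+2)$, take $h_j=x_{d+j}$ and a single block with $K_1=2$.

In both cases the equality gradients are independent. The set $\{h=0\}\cap Q$ is a graph over $[-1,1]^d$, and its part over the open cube lies in the interior of $Q$. Regularity can therefore be checked after restriction to this graph.

Let $\Pi$ be a centered box with $\lfloor m^{1/d}\rfloor$ cells along each side, using the constants of Lemmas 9 and 10. Identify it with $[-1,1]^d$ by scaling the coordinates. In the first case, each cell has volume $\rho^db^{d-1}b^{l+1}=\rho^db^n$. In the second case, $D$ is bounded in terms of $n$. Either way,

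$$
\operatorname{vol}\Pi\ge c_2\,mD^n,
$$

with $c_2>0$ depending only on $n$.

If some side of $\Pi$ is shorter than $40$, then $m$ and $D$ are bounded in terms of $n$. The lower bound then follows from $\mathcal S_D\ne\emptyset$ by decreasing $c$.

Otherwise, apply Lemma 10 to the family $\psi_t$ of Lemma 9. Repeat a constraint if needed to have exactly $m$ inequalities. Together with $h$, this gives a continuous family $p_t$, $t\in T$, of systems of degree at most $D$.

Consider the segment with inequalities $(1-\tau)g_a+\tau\psi_t$. By (7), its feasible points satisfy $\psi_t\le\eta/2$, so (A1) holds. For $\tau<1$, a constraint that is active at a feasible point attains $\max_ag_a$, and $|\psi_t|\le\eta/2$ there. Its gradient is within $\eta/2$ of $\nabla\psi_t$, whose length is at least $\eta$. All active gradients thus have positive inner product with $\nabla\psi_t$, which gives (A2). The end $\tau=1$ is regular by Lemma 9.

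Consequently, $p_t$ is regular and the bundle $M(p_t)$ is isomorphic to $W_t$. By Theorem 1(a), $p_t\in\mathcal S_D$.

A cover of $\mathcal S_D$ by $N$ sets with rules pulls back to $T$. By Lemmas 8 and 7, it gives a cover by $N$ open sets over which $W_t$ is linear. Lemma 9 yields $N>r\ge c_1c_2mD^n$. Letting $D\to\infty$ proves the last assertion. □

One might try to remove the obstruction by adding variables. For an integer $s\ge1$, let $p^{+s}$ be the system on $Q\times[-1,1]^s$ given by

$$
g(x)\le0,\qquad |v|^2-\tfrac14\le0,\qquad h(x)=0,
$$

and let $p^{+0}=p$. Define $N^+(\mathcal F)$ as in (2), except that the rule on each subset may shift $p^{+s}$, with any $s$ chosen for that subset.

**Theorem 3.** *If $d\ge\max(4,d_0)$, with $d_0$ as in Lemma 6, then (9) also holds for $N^+(\mathcal S_D)$, with a constant $c>0$ depending only on $n$.*

*Proof.* The upper bound follows from $N^+\le N$.

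By (G1), the images of $\pi_4(BO(d))$ and $\pi_4(BG)$ generate $\pi_4(B\mathrm{Diff}(B^d))$. Higher torsion vanishes on the first image, so it is nonzero on some element of $\pi_4(BG)$. Use this element, with $k=4$, in Step 1 of Lemma 9.

The half-balls at the points $\xi^j$ are isotopic in $W$, so the bundle has nonzero torsion over each sphere factor. Its torsion class $w\in H^4(T;R)$ therefore satisfies $w^r\ne0$, as in (6).

Construct $p_t$ as in Theorem 2. The segment used there stays regular after the variables $v$ are added. At its end, aggregation rounds the corners of $W_t\times B^s$. Hence the bundle $M(p_t^{+s})$ has torsion $w$ for every $s$.

By Lemmas 8, 7, and 6, the class $w$ vanishes on an open neighborhood of each subset of $T$ served by a rule. The cup product argument again shows that more than $r$ subsets are needed. □

## 4. Numerical Algorithm

Once a regular shift is available, the usual continuation argument [1, 4] applies. We include it to make the consequence of Theorem 1 precise.

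Let $p\in\mathcal S$, and let $(g_\mu,h_\mu)$ be a regular shift that is smooth for $\mu>0$, as provided by Lemma 7. Given any $x^0\in R^n$, feasible or not, define

$$
\mathcal H(x,y,z,\mu)=\begin{pmatrix}(1-\mu)\nabla f(x)+\mu(x-x^0)+\nabla g_\mu(x)y+\nabla h_\mu(x)z\\ \operatorname{diag}(y)\,g_\mu(x)+\mu\mathbf 1\\ h_\mu(x)\end{pmatrix}\tag{10}
$$

for $x$ in the interior of $Q$, $y>0$, $z\in R^l$, and $0<\mu\le1$.

**Theorem 4.** *Let $p\in\mathcal S$ and $f\in C^3(Q)$. The equation $\mathcal H=0$ has exactly one solution at $\mu=1$. For almost every $x^0$, a bounded $C^2$ curve of solutions starts there, and $\mu\to0$ along it. Every limit point at $\mu=0$ solves the K-K-T system of (1).*

*In particular, for $d\le3$ this holds whenever (A1) and (A2) hold and the feasible set is contractible.*

*Proof.* At $\mu=1$, the equations express stationarity of

$$
\tfrac12|x-x^0|^2-\sum_i\ln(-g_{1,i}(x))
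$$

on the strictly feasible set of a regular convex system. This function is strongly convex and tends to infinity at the relative boundary. The solution therefore exists and is unique. It is nondegenerate because the equality gradients are independent.

At any zero of $\mathcal H$, we have $g_\mu<0$ and $x\in\Omega(p_\mu)$. The derivative with respect to $(x^0,y,x)$ is block triangular, with surjective diagonal blocks $-\mu I$, $\operatorname{diag}(g_\mu)$, and $\nabla h_\mu^T$. By the parametrized Sard theorem, the zero set is a one-dimensional $C^2$ manifold for almost every $x^0$. Its only boundary point is the start.

The feasible sets along the shift lie in a compact subset of the interior of $Q$. The multipliers are bounded, since otherwise dividing the first two equations by $|(y,z)|$ and passing to a limit would contradict (A2). For $\mu\ge\mu_0>0$, the second equation also keeps each $y_i$ away from zero. So the part of the zero set with $\mu\ge\mu_0$ is compact.

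The component through the start is a half-open arc and leaves each of these compact sets. Thus $\mu\to0$. Since $p_\mu\to p$ in $C^1$, passing to the limit in (10) gives the K-K-T conditions. □

The method has three steps:

1. Choose a regular shift.
2. Choose $x^0$ at random and solve the strongly convex start problem.
3. Trace (10) by a predictor-corrector procedure [21].

For $d\le3$, the first step can be made continuous in the constraints, although our proof gives no closed formula for it. For $d\ge4$, any implementation by continuous operations and tests that covers $\mathcal S_D$ must distinguish at least $c\,mD^n$ cases. This bound counts cases and is not a bound on running time.
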